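\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Bell}{\mathcal{T}}
\newcommand{\Imp}{\mathcal{I}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Quantum Planning in Stochastic Environments with Grover's Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a deterministic environment, a quantum computer searches $N$ action sequences in about $\sqrt N$ steps. Random transitions interleave the decisions with expectations, and composing quantum subroutines then loses a factor at every step. We give a planning algorithm, based on linear systems of Bellman type, that recovers the square root from a coherent forward simulator.

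Consider episodes of at most $T$ moves, each a binary decision or a random transition, with payoffs in $[0,1]$. Our planner comes within $\epsilon$ of every policy whose trajectory likelihood ratio to a given reference policy is at most $C$. For any small $\delta>0$, its running time is $C^{1/2+\delta}(T/\epsilon)^{\bigO(\delta^{-4}\log(1/\epsilon))}$ times the cost of a simulator call. The exponent $1/2$ is optimal.

There are two consequences. Every Markov decision process or turn-based zero-sum stochastic game with $H$ decisions among $A$ actions can be played $\epsilon$-optimally with $A^{(1/2+o(1))H}$ simulator calls, provided $\log(1/\epsilon)=o(\sqrt{H\log A})$. At fixed accuracy the planner is polynomial in $C$ and $H$, whereas classical planners need $H^{\Omega(\log C/\log\log C)}$ queries in the worst case when $H\ge(\ln C)^3$.
\end{abstract}

\section{Introduction}

Cherrat, Kerenidis and Prakash \cite{CKP} proposed to perform policy iteration with quantum linear algebra, solving the Bellman system $(I-\gamma P^\pi)Q^\pi=R$ in every round. They asked for which environments this can outperform classical methods. Two obstacles arise for large environments. The policy is stored as a table, so each round costs at least the number of states. Moreover, a stochastic matrix can have large spectral norm, so the horizon alone does not control the condition number. We keep their scheme of successive linear systems, but only ask for a good action at the current state:

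\begin{center}
\textit{Given a simulator of an arbitrarily large stochastic environment,\\ how fast can a quantum computer decide what to do next?}
\end{center}

Quantum algorithms for tabular problems with a generative model \cite{Wang,Dor} have costs that grow with the number of states. Classical sparse sampling \cite{KMN} avoids this dependence at a price exponential in the horizon $H$. For deterministic games with $A$ actions, quantum formula evaluation \cite{FGG,ACRSZ} achieves the optimal rate $A^{(1/2+o(1))H}$. With random transitions, the closest results are those of Sun, Wang and Blanchet \cite{SWB} on nested expectations and of Raat et al.\ \cite{Raat} on stochastic games. The latter obtain $\widetilde\bigO(A^{H/2}/\epsilon)$ queries when the depth is treated as a constant. Both nest one subroutine per level, so their overheads compound with the depth. Zhan, Kimmel and Hassidim \cite{ZKH} found a superpolynomial speedup for Boolean game trees without chance moves, under a promise that few decisions matter.

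In this work, we measure the difficulty of a policy by its \emph{coverage} $C$: the largest factor by which it makes a trajectory more likely than a given reference policy does. In a deterministic environment, the best of about $C$ reference trajectories competes with every such policy (see \cite{BoN}), and quantum maximum finding \cite{DH} reduces the cost to about $\sqrt C$. This method fails with random transitions, because the best sampled trajectory may owe its payoff to luck. Our main result, Theorem~\ref{thm:main}, shows that the square root can be recovered in every environment, at a cost of
\[
C^{1/2+\delta}\,(T/\epsilon)^{\bigO(\delta^{-4}\log(1/\epsilon))}
\]
coherent simulator calls for episodes of $T$ moves. The objective is the ordinary expected payoff, normalized to $[0,1]$. We assume nothing about gaps, conditioning or function approximation. The dependence on $\epsilon$ is quasi-polynomial, so at constant depth and high accuracy the algorithm of \cite{Raat} is preferable.

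Two ideas are involved. The first is a linear system $(I-\gamma U)\psi=b$, with $U$ a quantum walk, whose solution solves a \emph{nonlinear} Bellman equation containing soft maxima, soft minima and expectations. The discount $\gamma$ clips the values to a window around the current estimate, and a window of height $W$ times the temperature costs about $e^{W/2}$. The second is an improvement scheme whose windows add up to about $\ln C$ over all rounds.

Several ingredients come from earlier work. Exponentiating a soft Bellman equation is the idea behind linearly solvable MDPs \cite{Tod}. Jeffery and Kimmel \cite{JK} evaluate game trees as series-parallel networks. Geometric means are known to be mixtures of harmonic means \cite{KA,CR}. We read out the solution of our system with the catalyst technique of \cite{BY,BJY}.

Section~\ref{sec:iteration} describes the iteration and proves its convergence. Section~\ref{sec:quantum} implements it. Section~\ref{sec:apps} derives the optimal exponent for general stochastic games and proves a superpolynomial classical query lower bound.

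\section{Preliminaries}

\subsection{Planning and coverage}

An \emph{environment} is a finite rooted tree of depth at most $T\ge2$, whose nodes are histories. Each leaf $x$ has a payoff $R(x)\in[0,1]$. A \emph{chance node} $x$ has any number of children, drawn from a distribution $P(\cdot|x)$. A \emph{max node}, where the agent moves, or a \emph{min node}, where an opponent moves, has two children $x0,x1$ with reference probabilities $\mu(i|x)\in[1/3,2/3]$. A Markov decision process (MDP) has no min nodes.

The Bellman operator $\Bell$ takes the expectation, maximum or minimum over the children, according to the type of the node. The optimal value $V^*$ equals $R$ at the leaves and satisfies $V^*=\Bell V^*$ elsewhere. A policy $\pi$ assigns probabilities $\pi(i|x)$ at max nodes. We write $v^\pi(x)$ for its expected payoff from $x$ against a best-responding opponent.

\begin{definition}[Coverage]
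Fix a node $r$ and a policy $\pi$. For a node $x$ in the subtree of $r$, let $w(x)$ be the product along the path from $r$ to $x$ of the factors $\pi/\mu$ at max nodes and $1/\mu$ at min nodes. The policy is \emph{$C$-covered from $r$} if $w(x)\le C$ for all such $x$. Let $V_C(r)$ be the supremum of $v^\pi(r)$ over these policies, with $\sup\emptyset=-\infty$.
\end{definition}

In an MDP, $w$ is the likelihood ratio of $\pi$ to the reference policy. Larger action sets fit this model in two ways.
\begin{itemize}
\item A uniform choice among $A$ actions is made by repeatedly splitting the action set as evenly as possible.
\item If the reference policy is a circuit that uses fair random bits, we let the agent choose those bits. Any policy of finite coverage lifts, with the same coverage, by choosing uniformly among the bit strings that produce its action.
\end{itemize}

\subsection{Quantum computing}

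The \emph{cost} of a circuit is its number of one- and two-qubit gates.

\begin{definition}[Quantum access]
We have quantum access with cost $\tau$ if nodes have descriptions of at most $\tau$ bits and the following operations, their inverses and their controlled versions cost at most $\tau$:
\begin{enumerate}
\item computing the type of a node, the payoff of a leaf, and the children and reference probabilities of a max or min node;
\item the map $\ket{x}\ket0\mapsto\sum_{x'}\sqrt{P(x'|x)}\ket x\ket{x'}\ket{\mathrm{garbage}_{x,x'}}$ at chance nodes.
\end{enumerate}
\end{definition}

We call these operations simulator calls. The second one is the row oracle of \cite{CKP}, with garbage allowed. Their column oracle is not needed.

A circuit \emph{represents} a function $B$ from nodes to $[0,1]$ if, on input $\ket x\ket0$, it preserves $x$ and its output qubit reads $1$ with probability $B(x)$. By Hoeffding's inequality, $\bigO(\zeta^{-2}\log(1/f))$ runs estimate $B(x)$ within $\zeta$, with failure probability at most $f$. Measurements inside subroutines are always deferred.

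\section{Policy iteration with clipped soft values}
\label{sec:iteration}

\subsection{General framework}

A \emph{planner} is an algorithm that is called at each max node reached during an episode and returns a move.

\begin{thm}[Quantum planning]
\label{thm:main}
Let $C\ge1$, $0<\epsilon\le1/2$ and $0<\delta\le1/10$. Given quantum access with cost $\tau$ to an environment of depth at most $T$, there is a planner whose expected payoff against every opponent is at least $V_C(\mathrm{root})-\epsilon$. Its cost for a whole episode is
\[
\tau\cdot C^{1/2+3\delta}\,(T/\epsilon)^{\bigO(\delta^{-4}\log(1/\epsilon))}.
\]
At the same cost one can compute a number that lies in $[V_C(\mathrm{root})-\epsilon,\ V^*(\mathrm{root})+\epsilon]$ with probability at least $2/3$. The number of simulator calls obeys the same bound without the factor $\tau$.
\end{thm}

We may assume $C\le3^T$, since every policy is $3^T$-covered. Set
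\begin{gather*}
c=\frac{\delta^2}{6},\qquad \Lambda=\ln\frac2\epsilon,\qquad
\frac1\alpha=\frac{1+\ln(3T)}{c}+\frac{\delta\ln C}{\Lambda},\qquad
n=\Big\lceil\frac{\alpha\ln C+\Lambda}{c}\Big\rceil,\\
W=1+\frac{c}{(1-2\delta)\alpha},\qquad p=\frac1{3T},\qquad g=p\,e^{-W/2},\qquad \lambda_m=(1-c)^m .
\end{gather*}
For a temperature $\beta>0$, define the soft Bellman operator
\[
\Bell_\beta F(x)=
\begin{cases}
\beta\ln\sum_i\mu(i|x)\,e^{F(xi)/\beta}&\text{at max nodes},\\
-\beta\ln\sum_i e^{-F(xi)/\beta}&\text{at min nodes},\\
\sum_{x'}P(x'|x)F(x')&\text{at chance nodes}.
\end{cases}
\]
It is monotone, commutes with adding constants, and satisfies $\Bell_\beta F\le\Bell F$. Let
\[
\chi(y)=\frac{y+g}{1+gy},
\]
an increasing map from $[0,\infty)$ into $[g,1/g]$. Given a function $B$ on nodes, its \emph{clipped soft value} $F=F_\beta[B]$ equals $B$ at the leaves. At inner nodes it is defined backwards by
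\begin{equation}
\label{eq:F}
y(x)=(1-p)\frac gp\,e^{(\Bell_\beta F(x)-B(x))/\beta},\qquad
F(x)=B(x)+\beta\ln\Big(\frac pg\,\chi(y(x))\Big).
\end{equation}
Informally, $F$ solves the soft Bellman equation while being held between $B$ and $B+W\beta$. The \emph{evaluation} step computes $F_\beta[B]$. The \emph{improvement} step keeps the best temperature at each node:
\[
\Imp(B)=\max\Big\{B,\ \max_{\beta\in\mathcal B}F_\beta[B]\Big\},\qquad
\mathcal B=\{2\alpha(1-\delta)^j: j\ge1\}\cap[\alpha\lambda_n/2,\infty).
\]
Let $L_0$ equal $R$ at the leaves and $0$ elsewhere, and put $L_{m+1}=\Imp(L_m)$. Algorithm~\ref{alg} holds approximations of these functions as circuits.

\begin{algorithm}[t]
\caption{Quantum planning}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries input} quantum access to the environment, parameters $C,\epsilon,\delta$, a max node $x$.
\STATE build a circuit representing $B_0\approx L_0$.
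\FOR{$m=0$ {\bfseries to} $n-1$}
\STATE for each $\beta\in\mathcal B$, build the circuit of Theorem~\ref{thm:eval} that evaluates $F_\beta[B_m]$.
\STATE combine them into a circuit representing $B_{m+1}\approx\Imp(B_m)$.
\ENDFOR
\STATE {\bfseries output} the move $i$ with the larger estimate of $B_n(xi)$.
\end{algorithmic}
\end{algorithm}

\subsection{Policy improvement}

\begin{lem}
\label{lem:clip}
At every inner node, $F=F_\beta[B]$ satisfies
\begin{align}
F&\le\max\{\Bell_\beta F,\ B\},\label{eq:up}\\
F&\ge B-\beta\ln(3T),\label{eq:floor}\\
F&\ge\min\{\Bell_\beta F,\ B+W\beta\}-\beta/T.\label{eq:cap}
\end{align}
Moreover, $\|\Imp(B)-\Imp(B')\|_\infty\le\|B-B'\|_\infty$ for all $B,B'$.
\end{lem}

\begin{proof}
The bound $\chi(y)\le y+g$ gives $e^{F/\beta}\le(1-p)e^{\Bell_\beta F/\beta}+pe^{B/\beta}$, hence \eqref{eq:up}. The bound $\chi(y)\ge g$ gives \eqref{eq:floor}. For \eqref{eq:cap}, use
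\[
\chi(y)\ge\frac{y}{1+gy}\ge\frac{\min\{y,\,p/g\}}{1+p},
\]
together with $(p/g)^2=e^W$ and $\ln\frac{1-p}{1+p}\ge-3p=-1/T$.

With $Y=(1-p)e^{\Bell_\beta F/\beta}$, equation \eqref{eq:F} reads
\[
e^{F/\beta}=\frac{Y+pe^{B/\beta}}{1+(g^2/p)\,Ye^{-B/\beta}}.
\]
The right side is increasing in both $Y$ and $e^{B/\beta}$, and homogeneous of degree one in the pair. By backward induction, $B\mapsto F_\beta[B]$ is monotone and commutes with adding constants. The same then holds for $\Imp$, and these two properties imply the last claim.
\end{proof}

\begin{lem}
\label{lem:sub}
For every $m$, we have $L_m=R$ at the leaves, $L_m\le\Bell L_m$ at inner nodes, and $0\le L_m\le V^*$.
\end{lem}

\begin{proof}
The operator $\Imp$ fixes the leaves and never decreases a value. Clearly $L_0\le\Bell L_0$. If $L_m\le\Bell L_m$, then $L_m\le\Bell L_{m+1}$. For $F=F_\beta[L_m]$ with $\beta\in\mathcal B$, we also have $\Bell_\beta F\le\Bell F\le\Bell L_{m+1}$. So \eqref{eq:up} gives $F\le\Bell L_{m+1}$, and hence $L_{m+1}\le\Bell L_{m+1}$. Backward induction now gives $L_m\le V^*$.
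\end{proof}

\subsection{Convergence guarantees}

We compare the iterates with all levels of coverage at once. A policy that has already spent part of its coverage is easier to match from then on. The proof uses this to pay for the bias of the soft operators.

\begin{thm}[Convergence]
\label{thm:conv}
For every $m\le n$, every node $r$ and every $D\ge1$,
\[
L_m(r)\ge V_D(r)-\lambda_mD^\alpha .
\]
In particular, $L_n\ge V_C-\epsilon/2$.
\end{thm}

\begin{proof}
The case $m=0$ holds because payoffs lie in $[0,1]$. Assume the statement for some $m<n$. Fix $r$, $D$ and a policy $\pi$ that is $D$-covered from $r$, and put $\Delta=\lambda_mD^\alpha$. We must show that $L_{m+1}(r)\ge v^\pi(r)-(1-c)\Delta$. This is trivial if $\Delta>2$. Otherwise there is a $\beta\in\mathcal B$ with
\[
(1-2\delta)\alpha\Delta\le\beta\le(1-\delta)\alpha\Delta .
\]
The definitions of $\alpha$ and $W$ then give
\begin{equation}
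\label{eq:par}
\beta\,(1+\ln(3T))\le c\Delta,\qquad W\beta\ge c\Delta+\beta .
\end{equation}
Let $F=F_\beta[L_m]$. For nodes in the subtree of $r$ with $w(x)>0$, write $s(x)=\ln w(x)$ and define
\[
N(x)=v^\pi(x)-\Delta+\beta s(x)-(\alpha\Delta-\beta)\Big(\frac1{w(x)}-1\Big).
\]
Put $N(x)=-\infty$ if $w(x)=0$. Note that $N(r)=v^\pi(r)-\Delta$.

\smallskip\noindent\emph{Step 1: $N\le\Bell_\beta N$ at inner nodes with $w>0$.}
At a chance node equality holds, because $w$ does not change. At a max node, Jensen's inequality gives
\[
\Bell_\beta N(x)\ge\sum_{i:\,\pi(i|x)>0}\pi(i|x)\Big(N(xi)-\beta\ln\frac{\pi(i|x)}{\mu(i|x)}\Big)\ge N(x).
\]
The second inequality holds because the logarithms cancel the increments of $s$, and the same sum of $\pi(i|x)/w(xi)$ is at most $1/w(x)$. At a min node,
\[
\Bell_\beta N(x)\ge\min_i\big(N(xi)+\beta\ln\mu(i|x)\big)\ge N(x),
\]
because $v^\pi(xi)\ge v^\pi(x)$ and $w(xi)=w(x)/\mu(i|x)\ge w(x)$.

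\smallskip\noindent\emph{Step 2: comparing $N$ with $L_m$.}
Let $b=\delta/\alpha$, so that $b\ge20$. Follow the paths from $r$ along which $w>0$, and stop each of them at the first node that is a leaf or has $s\ge b$. Every node visited has $s\le b+\ln3\le b+2$. We claim that
\begin{equation}
\label{eq:compare}
L_m\ge N\ \text{ at visited nodes},\qquad L_m\ge N+2c\Delta\ \text{ at stopping nodes}.
\end{equation}
From a visited node $x$, the policy $\pi$ is $(D/w(x))$-covered. The induction hypothesis therefore gives $L_m(x)\ge v^\pi(x)-\Delta e^{-\alpha s}$, where $s=s(x)$. With $\phi(s)=e^{-s}-1+s\ge0$,
\begin{equation}
\label{eq:phi}
v^\pi(x)-\Delta e^{-\alpha s}-N(x)=(\alpha\Delta-\beta)\phi(s)-\Delta\phi(\alpha s)\ge\Delta\big(\alpha\delta\phi(s)-\phi(\alpha s)\big).
\end{equation}
For $s\le0$, the power series gives $\phi(\alpha s)\le\alpha^2\phi(s)$, so \eqref{eq:phi} is nonnegative. For $0\le s\le b+2$, use $\phi(\alpha s)\le\alpha^2s^2/2$ and $\phi(s)\ge s^2/(2+s)\ge s^2/(1.2\,b)$. Then \eqref{eq:phi} is at least $\Delta\alpha^2s^2/3$. This is nonnegative, and it is at least $\Delta\delta^2/3=2c\Delta$ when $s\ge b$. At a leaf we have $L_m=v^\pi$, so $L_m-N\ge\Delta e^{-\alpha(b+2)}\ge2c\Delta$. This proves \eqref{eq:compare}.

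\smallskip\noindent\emph{Step 3: backward induction.}
We show that every visited node $x$ at distance $t$ from $r$ satisfies
\[
F(x)\ge N(x)+c\Delta+\beta t/T .
\]
Inequality \eqref{eq:floor} also holds at leaves. So at a stopping node the claim follows from \eqref{eq:floor}, \eqref{eq:compare} and \eqref{eq:par}. At any other visited node, the claim for the children and Step~1 give
\[
\Bell_\beta F(x)\ge N(x)+c\Delta+\beta(t+1)/T.
\]
By \eqref{eq:compare} and \eqref{eq:par}, we also have $L_m(x)+W\beta\ge N(x)+c\Delta+\beta$. Now \eqref{eq:cap} proves the claim at $x$.

At $x=r$ we obtain $L_{m+1}(r)\ge F(r)\ge v^\pi(r)-(1-c)\Delta$, as required. Finally, $\lambda_nC^\alpha\le e^{-cn}C^\alpha\le e^{-\Lambda}=\epsilon/2$.
\end{proof}

\section{Quantum evaluation}
\label{sec:quantum}

Fix $0<\beta\le1$ and a function $B$ represented by a circuit of cost $G$. Let $F=F_\beta[B]$, and let $0<\eta\le1/100$ be an accuracy parameter. We call a cost \emph{small} if it is at most $\poly(T,W,1/\beta,1/\eta)\,(G+\tau)$.

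\subsection{One recursion for all three types of node}

Define
\[
z(x)=\frac gp\,e^{(F(x)-B(x))/\beta}\in[g,1/g],\qquad a(x)=(1-p)\,e^{(\Bell_\beta B(x)-B(x))/\beta}.
\]
At leaves $z=g/p$. At inner nodes, \eqref{eq:F} becomes $z(x)=\chi(a(x)\,\mathsf m(x))$, where
\[
\mathsf m(x)=
\begin{cases}
\sum_iq_i\,z(xi),\quad q_i\propto\mu(i|x)\,e^{B(xi)/\beta},&\text{at max nodes},\\
\big(\sum_iq_i/z(xi)\big)^{-1},\quad q_i\propto e^{-B(xi)/\beta},&\text{at min nodes},\\
\prod_{x'}z(x')^{P(x'|x)}&\text{at chance nodes}.
\end{cases}
\]
Here $q_0+q_1=1$, so $q$ is the Boltzmann policy of $B$. The following classical identity \cite{CR} puts the third case in the same form as the other two.

\begin{lem}
\label{lem:stick}
Let $x_1,x_2,\dots$ be samples from a distribution $P$ with finite support, and let $\nu_1,\nu_2,\dots$ be uniform in $[0,1]$, all independent. Put $\theta_k=\nu_k\prod_{j<k}(1-\nu_j)$. For every positive function $z$,
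\[
\E\Big[\Big(\sum_k\theta_k/z(x_k)\Big)^{-1}\Big]=\prod_{x'}z(x')^{P(x')}.
\]
\end{lem}

\begin{proof}
By Sethuraman's theorem \cite{Seth}, the masses $D_{x'}=\sum_{k:\,x_k=x'}\theta_k$ have the Dirichlet distribution with parameters $P(x')$. Let $Z$ be an independent exponential variable of mean one. The variables $ZD_{x'}$ are then independent Gamma variables with shapes $P(x')$. We compute
\[
\E\exp\Big(-\sum_{x'}\big(1/z(x')-1\big)ZD_{x'}\Big)
\]
in two ways. Integrating over $Z$ first gives the left side of the identity. Independence gives the right side.
\end{proof}

Keep only $K$ samples, give the last one all the remaining weight, and round each $\nu_k$ to $K$ bits. In expectation this moves a weight of $\bigO(K2^{-K})$. Since $z\in[g,1/g]$, the relative error is $\bigO(K2^{-K}g^{-4})$. So for some $K=\bigO(\log(1/(g\eta)))$, every inner node satisfies, up to a factor $e^{\pm\eta}$,
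\begin{equation}
\label{eq:mix}
\mathsf m(x)=\E\Big[\Big(\sum_{k=1}^K\theta_k/z(x_k)\Big)^{-1}\Big]
\end{equation}
for a random list of children $x_k$ with weights $\theta_k$ summing to one. At a max node the list is one child drawn from $q$. At a min node it consists of both children, with $\theta=q$. Shorter lists are padded with zero weights.

\subsection{Constructing the linear system}

We can only estimate $a$ and $q$, and estimating them well enough to erase the estimates at every step would be too expensive. We therefore store the estimates in the vertices of a larger tree.

Put $f=\eta g^2/(2K)$. At an inner node $x$, estimate $B(x)$ and either $B(x0),B(x1)$ or $\sum_{x'}P(x'|x)B(x')$, each within $\beta\eta/2$. At small cost this produces \emph{data} $(\hat a,\hat q)$ that are \emph{good} with probability at least $1-f$. Good means that $\hat a$ and the $\hat q_i$ are within factors $e^{\pm\eta}$ of $a(x)$ and the $q_i$. Leaves have empty data, which count as good.

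Each \emph{vertex} $v$ of the larger tree carries a node $x$ and data for it. If $x$ is an inner node, a circuit of small cost draws the list in \eqref{eq:mix}, using $\hat q$ for $q$, and then draws fresh data for each $x_k$. Write its output state as
\[
\ket{\varphi_v}=\sum_\omega\varphi_\omega\ket\omega,
\]
where the basis string $\omega$ includes all the workspace. The children of $v$ are the vertices $(v,\omega,k)$ with $\varphi_\omega\ne0$. Each carries the node $x_k$ and the data for it that are recorded in $\omega$. Set $\hat z(v)=g/p$ at leaves, and otherwise
\begin{equation}
\label{eq:hat}
\hat y(v)=\hat a(v)\sum_\omega|\varphi_\omega|^2\Big(\sum_k\frac{\theta_k(\omega)}{\hat z(v,\omega,k)}\Big)^{-1},\qquad \hat z(v)=\chi(\hat y(v)).
\end{equation}
To evaluate $F$ at a node $x_*$, we start from a top vertex $o$. Its list consists of $x_*$ alone, with fresh data, and its coefficient $\hat a(o)=a_*>0$ is ours to choose.

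\begin{lem}
\label{lem:noise}
The ratio $\hat y(o)/a_*$ lies in $[g,1/g]$, does not depend on $a_*$, and is within a factor $e^{\pm4T\eta}$ of $z(x_*)$.
\end{lem}

\begin{proof}
The first two claims are immediate from \eqref{eq:hat}. We show by induction that a vertex with good data, whose node $x$ has height $h$, satisfies $|\ln(\hat z(v)/z(x))|\le3h\eta$.

Put $\kappa=3(h-1)\eta$ and condition on the list $(\theta_k,x_k)_k$. Let $\mathsf h$ and $\hat{\mathsf h}$ be the harmonic means formed with $z$ and with $\hat z$. Both lie in $[g,1/g]$. With probability at least $1-Kf$ all the new data are good, and then the two means agree up to $e^{\pm\kappa}$. Hence
\[
e^{-\kappa}(1-Kf)\,\mathsf h\le\E\hat{\mathsf h}\le(e^\kappa+Kf/g^2)\,\mathsf h,
\]
which is agreement up to $e^{\pm(\kappa+\eta)}$. One more factor $e^{\pm\eta}$ comes from $\hat q$ or from the truncation in \eqref{eq:mix}, and another from $\hat a$. The increasing map $\chi$ does not enlarge these errors, since $\chi(ty)\le t\chi(y)$ for $t\ge1$. This completes the induction. Averaging over the data at $o$ adds a final $\eta$.
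\end{proof}

We now attach a reflection to every non-leaf vertex $v$. It acts on a space with one basis vector $\ket{\mathrm{par}}$ for the parent and one basis vector $\ket{\omega,k}$ for each child. Write $\ket{\theta_\omega}=\sum_k\sqrt{\theta_k(\omega)}\ket k$. Let $\mathcal K_v$ be spanned by
\begin{equation}
\label{eq:K}
\ket{\mathrm{par}}+\sqrt{\hat a(v)}\sum_\omega\varphi_\omega\ket\omega\ket{\theta_\omega}
\qquad\text{and all}\qquad\ket\omega\ket\xi\ \text{ with }\ \ket\xi\perp\ket{\theta_\omega}.
\end{equation}
Let $J_v=I-2\Pi_{\mathcal K_v}$, where $\Pi_{\mathcal K_v}$ is the orthogonal projection. Put $\rho(y)=(y-1)/(y+1)$.

\begin{lem}
\label{lem:junction}
Suppose that $J_v$ maps $(d,(u_{\omega k}))$ to $(u,(d_{\omega k}))$, and that $u_{\omega k}=\rho(\hat z(v,\omega,k))\,d_{\omega k}$ for every child. Then $u=\rho(\hat y(v))\,d$.
\end{lem}

\begin{proof}
Put $\xi_{\omega k}=d_{\omega k}-u_{\omega k}$, so that $d_{\omega k}+u_{\omega k}=\hat z(v,\omega,k)\,\xi_{\omega k}$. The sum of the input and the output of $J_v$ is orthogonal to $\mathcal K_v$. Hence there are scalars $j_\omega$ with
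\[
\hat z(v,\omega,k)\,\xi_{\omega k}=j_\omega\sqrt{\theta_k(\omega)},\qquad d+u=-\sqrt{\hat a(v)}\sum_\omega\overline{\varphi_\omega}\,j_\omega .
\]
Their difference $(d-u,(-\xi_{\omega k}))$ belongs to $\mathcal K_v$. Hence
\[
-\sqrt{\hat a(v)}\,\varphi_\omega\,(d-u)=\sum_k\sqrt{\theta_k(\omega)}\,\xi_{\omega k}=j_\omega\sum_k\frac{\theta_k(\omega)}{\hat z(v,\omega,k)} .
\]
Eliminating $j_\omega$ gives $d+u=\hat y(v)(d-u)$, which is the claim.
\end{proof}

Let $\mathcal L$ have two basis vectors for each edge of the larger tree, one for each direction. Add one external basis vector, which serves as both directions of the parent edge of $o$. Choose the discount
\[
\gamma=\sqrt{\frac{1-g}{1+g}},\qquad\text{so that}\qquad\gamma^2\rho(y)=\rho(\chi(y)).
\]
The walk $U$ on $\mathbb C\oplus\mathcal L$ maps the amplitudes entering each non-leaf vertex $v$ to those leaving it by $J_v$. At a leaf it returns the incoming amplitude multiplied by $\rho(g/p)/\gamma^2\in[-1,1]$. Thus $\|U\|\le1$.

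Let $S=(1\oplus\gamma I)U$, and let $U_{\mathcal L}$ be the compression of $U$ to $\mathcal L$. Our linear system is
\begin{equation}
\label{eq:system}
(I-\gamma U_{\mathcal L})\,\psi=\gamma\,\Pi_{\mathcal L}U(1\oplus0).
\end{equation}
In every environment its condition number is at most $2/(1-\gamma)=\bigO(Te^{W/2})$.

\begin{lem}
\label{lem:system}
The solution of \eqref{eq:system} satisfies $S(1\oplus\psi)=\rho(\hat y(o))\oplus\psi$ and $\|\psi\|^2\le1/g$.
\end{lem}

\begin{proof}
Equation \eqref{eq:system} says that $S(1\oplus\psi)=\rho_*\oplus\psi$ for some scalar $\rho_*$. In this stationary state, we claim that if a reflection sends amplitude $d$ towards a child $v$, it receives $\rho(\hat z(v))\,d$ from it. Each crossing of the edge multiplies the amplitude by $\gamma$, which proves the claim for leaves. For any other $v$, induction and Lemma~\ref{lem:junction} show that the returning amplitude is $\gamma^2\rho(\hat y(v))\,d=\rho(\hat z(v))\,d$. Applying Lemma~\ref{lem:junction} at $o$ gives $\rho_*=\rho(\hat y(o))$.

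Since $U$ is a contraction, $\|\psi\|^2/\gamma^2\le1+\|\psi\|^2$. Therefore $\|\psi\|^2\le\gamma^2/(1-\gamma^2)\le1/g$.
\end{proof}

\subsection{Reading out the value}

\begin{thm}[Quantum evaluation]
\label{thm:eval}
Let $0<\beta\le1$ and $0<\zeta<1/2$, and let $B$ be represented by a circuit of cost $G$. There is a circuit that, given a node $x_*$, outputs $F_\beta[B](x_*)$ within $\zeta$ with probability at least $1-\zeta$. Its cost is
\[
e^{W/2}\,\poly(T,W,1/\beta,1/\zeta)\,(G+\tau).
\]
\end{thm}

\begin{proof}
We first implement $S$. Store a directed edge as its depth, its direction and its sequence of at most $T+1$ labels $(\omega,k)$. The first vector in \eqref{eq:K} is orthogonal to the others, so $J_v$ is a product of two reflections. After normalization, the first vector is prepared by one rotation, one controlled preparation of $\ket{\varphi_v}$ and one preparation of $\ket{\theta_\omega}$. The second reflection needs only $\ket{\theta_\omega}$. We treat each depth in turn, controlled on the depth register.

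The factors $\gamma$ and the leaf factors are implemented by rotating a fresh ancilla. So $S$ is the top-left block of a unitary of small cost. The circuit for $B$ is used exactly. The rotation angles can be computed to any accuracy at polylogarithmic cost, so their errors can be made negligible.

Next we use the catalyst argument of \cite{BY,BJY}. Let $M=\lceil1/(g\eta^2)\rceil$ and work in $\mathbb C^M\oplus\mathcal L$. Let $S_t$ apply $S$ to the $t$-th coordinate together with $\mathcal L$, leaving the other coordinates unchanged. Let $\mathcal P=S_M\cdots S_1$, and let $\mathbf u\in\mathbb C^M$ be the uniform unit vector. With $\rho_*=\rho(\hat y(o))$, Lemma~\ref{lem:system} gives
\[
\mathcal P\big(\mathbf u\oplus\psi/\sqrt M\big)=\rho_*\mathbf u\oplus\psi/\sqrt M .
\]
Since $\mathcal P$ is a contraction,
\[
\big|\langle\mathbf u\oplus0,\ \mathcal P(\mathbf u\oplus0)\rangle-\rho_*\big|\le\|\psi\|/\sqrt M\le\eta .
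\]
Repeated Hadamard tests therefore estimate $\rho_*$ within $2\eta$. Each test uses $M=\bigO(Te^{W/2}/\eta^2)$ applications of $S$.

Do this for every $a_*=2^j$ with $|j|\le1+\log_2(1/g)$, using $\poly(T,W,1/\eta,1/\zeta)$ tests so that all estimates succeed with probability $1-\zeta/2$. For some $j$ we have $\hat y(o)\in[1/2,2]$, and so $|\rho_*|\le1/3$. Select any $j$ whose estimate has absolute value at most $1/2$. On this range we recover $\ln\hat y(o)=\ln\frac{1+\rho_*}{1-\rho_*}$ within $\bigO(\eta)$.

By Lemma~\ref{lem:noise}, this gives $\ln z(x_*)$ within $\bigO(T\eta)$. Finally, $F(x_*)=B(x_*)+\beta\ln(p\,z(x_*)/g)$. It suffices to estimate $B(x_*)$ directly and to take $\eta$ to be a small constant times $\zeta/T$.
\end{proof}

\subsection{Running time analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} Let $\zeta=\epsilon/(48nT)$, and start with a circuit representing some $B_0$ with $\|B_0-L_0\|_\infty\le\zeta$. Given the circuit for $B_m$, use Theorem~\ref{thm:eval} at every $\beta\in\mathcal B$ to estimate $\Imp(B_m)(x)$ within $\zeta$, with total failure probability at most $\zeta$. Truncate the estimate to $[0,1]$ and output a bit with that bias. This defines $B_{m+1}$.

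Since $\Imp$ is nonexpansive and $L_{m+1}$ takes values in $[0,1]$,
\[
\|B_{m+1}-L_{m+1}\|_\infty\le\|B_m-L_m\|_\infty+2\zeta .
\]
Hence $\|B_n-L_n\|_\infty\le\epsilon/(16T)$.

At a max node, the planner estimates $B_n$ at both children within $\epsilon/(16T)$, with total failure probability at most $\epsilon/(4T)$. It moves to the child with the larger estimate. Since $L_n\le\Bell L_n$, the expected value of $L_n$ falls by at most $\epsilon/(2T)$ in this move. It does not fall at chance or min nodes, whatever the opponent does. By Theorem~\ref{thm:conv}, the expected payoff is at least
\[
L_n(\mathrm{root})-\epsilon/2\ge V_C(\mathrm{root})-\epsilon.
\]
Estimating $B_n(\mathrm{root})$ gives the claimed number, because $L_n\le V^*$.

\smallskip\noindent\emph{Cost.} We have $\alpha\ln C\le\Lambda/\delta$. It follows that $n=\bigO(\Lambda/\delta^3)$ and $1/\lambda_n\le e^{2cn}=e^{\bigO(\Lambda/\delta)}$. Also $1/\alpha=\bigO(T/\delta^2)$. So $W$, $|\mathcal B|$, $1/\zeta$ and every $1/\beta$ are at most $(T/\epsilon)^{\bigO(1/\delta)}$. The cost $G_m$ of the circuit for $B_m$ thus satisfies
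\[
G_{m+1}\le e^{W/2}\,(T/\epsilon)^{\bigO(1/\delta)}\,(G_m+\tau).
\]
Using $nc\le\alpha\ln C+2\Lambda$ and the definition of $\alpha$, we get
\[
nW\le n+\frac{\ln C+2\Lambda/\alpha}{1-2\delta}\le\frac{1+2\delta}{1-2\delta}\,\ln C+\bigO\Big(\frac{\Lambda\ln T}{\delta^3}\Big).
\]
Since $(1+2\delta)/(1-2\delta)\le1+5\delta$, we conclude that
\[
G_n\le\tau\,C^{1/2+3\delta}(T/\epsilon)^{\bigO(\Lambda/\delta^4)}.
\]
An episode uses this circuit $\poly(T/\epsilon)$ times. Simulator calls obey the same recurrence with $\tau$ replaced by one.
\end{proof}

\section{Applications}
\label{sec:apps}

\subsection{Application to general MDPs and stochastic games}

\begin{cor}
\label{cor:games}
Consider an MDP or a turn-based zero-sum stochastic game with payoffs in $[0,1]$ and quantum access with cost $\tau$. Suppose that each play has at most $H$ decisions in total, each among at most $A\ge2$ actions and followed by a random transition. Put $k=H\ln A$, and suppose that $k\to\infty$, $\epsilon\le1/2$ and $\log(1/\epsilon)=o(\sqrt k)$. Then one can play $\epsilon$-optimally, and estimate $V^*(\mathrm{root})$ within $\epsilon$, at cost
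\[
\tau\cdot A^{H/2}\exp\Big(\bigO\big(k^{4/5}\,[\log(1/\epsilon)\log(k/\epsilon)]^{1/5}\big)\Big)=\tau\cdot A^{(1/2+o(1))H}.
\]
\end{cor}

\begin{proof}
Use the uniform reference policy for both players. Then $T=\bigO(k)$ and every policy is $A^H$-covered, so $V_C=V^*$ for $C=A^H$. Apply Theorem~\ref{thm:main} with $\delta=[\log(1/\epsilon)\log(k/\epsilon)/k]^{1/5}$, which tends to zero.
\end{proof}

The exponent $1/2$ is optimal both here and in Theorem~\ref{thm:main}. In a deterministic MDP with $N$ action sequences, exactly one of which is rewarded, the optimal policy is $N$-covered under the uniform reference. Earning $1/2$ in expectation then requires $\Omega(\sqrt N)$ quantum queries \cite{BBBV}.

The discounted problems of \cite{CKP}, with effective horizon $\Gamma$, reduce to our setting by truncation. Divide the return by $\Gamma$ and stop after $H=\lceil\Gamma\ln(2/\epsilon)\rceil$ steps. This changes every normalized value by at most $\epsilon/2$.

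\subsection{Application to long horizons: a superpolynomial speedup}

At fixed accuracy, our planner is polynomial in the horizon and the coverage. We show that no classical planner is. Write $\mathrm R_e$ for randomized query complexity with error $e$. We use the composition theorem of Gavinsky, Lee, Santha and Sanyal \cite{GLSS}: for all partial Boolean functions $f_1$ and $f_2$,
\begin{equation}
\label{eq:GLSS}
\mathrm R_{1/3}(f_1\circ f_2)=\Omega\Big(\mathrm R_{4/9}(f_1)\sqrt{\mathrm R_{1/3}(f_2)}\Big).
\end{equation}
Here each input bit of $f_1$ is computed by $f_2$ from its own block of variables.

\begin{thm}[Classical lower bound]
\label{thm:classical}
Let $C$ be sufficiently large and let $H\ge(\ln C)^3$. There is a family of MDPs with two actions, horizon at most $H$, known transitions and unknown payoffs, with the following properties.
\begin{enumerate}
\item Each has an optimal policy that is $C$-covered from the root under the uniform reference.
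\item A classical planner that earns at least $V^*(\mathrm{root})-1/10$ in all of them makes $H^{\Omega(\log C/\log\log C)}$ payoff queries in the worst case.
\end{enumerate}
\end{thm}

\begin{proof}
Let $k=\lfloor c_0\ln C/\ln\ln C\rfloor$ for a small constant $c_0>0$. Put $\eta=1/(10k)$ and $m=\lfloor(H-1)/k\rfloor$. Then $m\ge\max\{k^2,\sqrt H\}$.

\smallskip\noindent\emph{One block.}
A block has $m$ rounds. In round $t$ the agent chooses $a_t\in\{\pm1\}$, and then a fair coin $b_t\in\{\pm1\}$ is tossed. The last transition also draws a uniform string of $m$ bits. The state is the entire history.

Put $\ell=\sqrt{2\ln(2/\eta)}$, and let $1/D$ be the probability that $m$ fair signs sum to at least $(\ell+1)\sqrt m$. The standard lower bound on binomial tails gives $D\le e^{\bigO(\ell^2)}=k^{\bigO(1)}$. Define a partial function $f$ on the $\{0,1\}$-valued payoff tables of a block:
\[
f=1\ \text{ if some $D$-covered policy has value }1,\qquad f=0\ \text{ if }V^*\le\eta .
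\]
We show that $\mathrm R_{1/3}(f)=\Omega(m^{1/4})$.

Give every history $x$ an independent fair sign $\sigma(x)$. Let $x_t$ denote the history before round $t$, and consider the two scores
\[
Z_1=\sum_{t=1}^m\sigma(x_t)\,a_t,\qquad Z_0=\sum_{t=1}^m\sigma(x_ta_t)\,b_t .
\]
The agent controls the first score, and chance controls the second. Under the distribution $\mathcal D_i$, each leaf independently receives payoff $1$ with probability $Z_i/\sqrt m-\ell$, truncated to $[0,1]$.

Under $\mathcal D_1$, the agent can draw the signs $\sigma(x_t)a_t$ uniformly, conditioned on their sum being at least $(\ell+1)\sqrt m$. This policy is $D$-covered and has value $1$, so $f=1$.

Under $\mathcal D_0$, the score is a sum of $m$ independent fair signs for every policy. It exceeds $\ell\sqrt m$ with probability at most $\eta/2$. For each of the $4^m$ sequences of actions and coins, consider the average payoff over the $2^m$ final strings. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all these averages are within $\eta/2$ of their means given $\sigma$. In that event $f=0$.

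View the rounds as a $4$-ary tree whose edges are labelled by the summands of the score. Let $\mathcal D$ be the payoff distribution obtained when all labels are independent fair signs. We couple the runs of a $q$-query algorithm on $\mathcal D_i$ and on $\mathcal D$, revealing labels only along queried paths.

The first edge revealed below any vertex has a fresh fair label in both models, and we make these labels equal. Each query reveals at most one new edge that is not of this kind. As long as the runs agree, the two scores of a queried leaf therefore differ by at most $2q$. Its two payoffs can then be coupled to differ with probability at most $2q/\sqrt m$. So the algorithm's outputs on $\mathcal D_0$ and $\mathcal D_1$ are within total variation distance $4q^2/\sqrt m$. This proves the bound on $\mathrm R_{1/3}(f)$.

\smallskip\noindent\emph{Composition.}
Play $k$ blocks in succession, with payoffs only at the end, and let $f^{(k)}$ be the $k$-fold composition of $f$. By induction, $f^{(k)}=1$ implies that a $D^k$-covered policy has value $1$. Likewise, $f^{(k)}=0$ implies $V^*\le k\eta=1/10$, since each block adds at most $\eta$. Error reduction gives $\mathrm R_{4/9}=\Omega(\mathrm R_{1/3})$, so repeated use of \eqref{eq:GLSS} yields
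\[
\mathrm R_{1/3}(f^{(k)})\ge\big(\Omega(m^{1/8})\big)^k=H^{\Omega(k)}.
\]

Add a first decision between playing the blocks and quitting with payoff $1/2$. Our family consists of the payoff tables on which $f^{(k)}$ is defined. Each has an optimal policy with coverage at most $2D^k$, which is at most $C$ when $c_0$ is small enough. A planner that is within $1/10$ of optimal must play with probability at least $3/5$ if $f^{(k)}=1$, and at most $1/4$ if $f^{(k)}=0$. A constant number of calls to it at the root therefore computes $f^{(k)}$.
\end{proof}

For $C=H$, Theorem~\ref{thm:main} solves these instances to accuracy $1/10$ in time $\tau\cdot\poly(H)$, while classical planners need $H^{\Omega(\log H/\log\log H)}$ queries. For $H=\lceil e^{\sqrt{\ln C}}\rceil$, the two query bounds are $C^{1/2+o(1)}$ and $C^{\omega(1)}$.

\section{Conclusion and discussions}

We showed that a short sequence of quantum linear systems of Bellman type suffices for planning in any finite stochastic environment with a coherent simulator. At fixed accuracy, the optimal exponent of the coverage is $1/2$, as it is without chance moves. For long horizons, the resulting advantage over classical planning is superpolynomial in the query model. Three questions remain.

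First, our cost is quasi-polynomial in $1/\epsilon$, because each of the $\bigO(\delta^{-3}\log(1/\epsilon))$ rounds has polynomial overhead. We do not know whether $\poly(C,T,1/\epsilon)$ is achievable.

Second, Corollary~\ref{cor:games} leaves a subexponential factor above $A^{H/2}$. It would be interesting to reduce this factor to a polynomial at fixed accuracy.

Last, our exponents carry large constants, and the hard instances of Theorem~\ref{thm:classical} use random payoff tables. Finding explicit environments that exhibit the same advantage is open.

\end{document}
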